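# Efficient censored likelihood inference for extreme value models with arbitrarily many components and parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold exceedances of a vector in a max-domain of attraction are commonly fitted by censored likelihood. The asymptotic normality theorem of Bienvenüe and Robert for this method keeps the dimension $m$ and the number $p$ of parameters fixed. We remove both restrictions for models whose parameters are attached to the sites of a graph along which tail dependence decays. Each parameter is estimated from a binned censored likelihood on a neighbourhood of its site. With about $k$ exceedances per site, the estimator is $\sqrt k$-asymptotically normal whatever the growth of $m$ and $p$, and its covariance is the inverse Fisher information of the whole $m$-dimensional model. A local minimax bound shows that this variance is optimal. Simultaneous confidence intervals remain valid when $\log p$ grows like a power of $k$. The second-order condition involves only low-dimensional margins. All model assumptions are checked for Hüsler–Reiss models on trees and lattices, with unknown marginal parameters.

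## 1 Introduction

Extremes of river flows, rainfall or financial losses are now recorded at very many sites, while each site supplies few large observations. A realistic model gives every site its own tail index, its own scale and some local dependence parameters. The number of parameters is then at least the dimension, and it may far exceed the number of exceedances per site.

Censored likelihood is the standard method for fitting such tails ([13], [16]). Bienvenüe and Robert [1] expressed it through the spectral random vector of the limiting max-stable distribution. Their Proposition 5 states that its maximizer is asymptotically normal at rate $\sqrt k$ when $k=o(n^{2\alpha/(1+2\alpha)})$, where $n$ is the sample size and $\alpha$ is a second-order index. Their Proposition 8 treats estimated Pareto-type margins. In both results the dimension and the parameter space are fixed.

The dimension is also fixed in the efficiency theorem of [6] for exactly max-stable samples, and in the theory of moment and least squares estimators of [7] and [8]. Pairwise likelihood on a growing lattice is studied in [4] for a fixed number of parameters.

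Two more recent works allow the dimension to be exponentially large. Concentration bounds for empirical extremal variograms are proved in [10]. Uniform linearizations of empirical tail dependence functions, and of M-estimators built from them, are proved in [2]. These results hold for arbitrary continuous margins, but they concern moment-type estimators and do not establish efficiency. We know of no earlier efficiency result for threshold exceedances with a growing number of parameters.

In this paper we prove that the variance promised by the full $m$-dimensional censored likelihood can be attained with no restriction on $m$ or $p$. The main step is to show that the efficient influence function of each parameter is close to a bounded step function of a bounded number of components, uniformly in the dimension. A likelihood on a small neighbourhood therefore loses almost nothing, although it ignores most of the data and re-estimates all nearby parameters.

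Several ingredients come from earlier work. The Poisson form of the censored likelihood is that of [16]. Fitting marginal likelihoods on neighbourhoods was proposed for Gaussian graphical models in [14]. Polynomial approximation of the inverse of a band matrix is the device of [5]. The passage from a uniform linearization to simultaneous inference through [3] follows the same route as [2].

Section 2 introduces the censored intensity and its local versions. Section 3 defines the estimator and states the results. Section 4 applies them to Hüsler–Reiss models, and Section 5 lists what remains open. All proofs are in the appendix.

## 2 Density functions for censored exceedances and their local versions

### 2.1 Vectors of exceedances with censored components

Let $\mathbf Y_1,\dots,\mathbf Y_n$ be independent and identically distributed vectors indexed by $\mathcal I=\{1,\dots,m\}$. Let $1\le k\le n$ and $t=n/k$. Given deterministic thresholds $u_j>0$, we observe
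$$\mathbf X_i=\big((Y_{ij}/u_j)\vee1\big)_{j\in\mathcal I}.$$
Put $\mathbf e=(1,\dots,1)'$ and $\mathcal A=[1,\infty)^m\setminus\{\mathbf e\}$. This set is the union of the faces $\mathcal A_B$ on which exactly the components in $B$ exceed 1. We write $d\mathbf x$ for the measure that is Lebesgue measure in $\mathbf x_B$ on each $\mathcal A_B$.

The model approximates $t\Pr(\mathbf X_1\not\le\mathbf z)$ by
$$V_\theta(\mathbf z)=V_*\big(\theta;\,z_1^{\beta_1}/s_1,\dots,z_m^{\beta_m}/s_m\big),\qquad \mathbf z\in[1,\infty]^m,$$
where $V_*$ is a tail-dependence function with an absolutely continuous spectral vector. The marginal parameters $s_j,\beta_j$ are either known or included in $\theta\in\Theta\subset\mathbb R^p$. The setting of Proposition 5 of [1] is $u_j=t$ and $s_j=\beta_j=1$.

Let $\Lambda_\theta$ be the measure on $\mathcal A$ with $\Lambda_\theta(\mathbf x\not\le\mathbf z)=V_\theta(\mathbf z)$, and let $\lambda_\theta$ be its density. In the setting of [1], $\lambda_\theta(\mathbf x)=\mu(\theta;B,\mathbf x)$ on $\mathcal A_B$.

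Denote the true parameter by $\theta_0$. Write $\Lambda=\Lambda_{\theta_0}$, and $\|\cdot\|$ for the norm of $L^2(\Lambda)$. The scores and the information matrix are
$$a_l=\frac{2\,\partial_l\sqrt{\lambda_\theta}}{\sqrt{\lambda_\theta}}\bigg|_{\theta=\theta_0},\qquad \mathbf a=(a_1,\dots,a_p)',\qquad I=\int \mathbf a\mathbf a'\,d\Lambda .$$
Thus $kI$ is the Fisher information of a Poisson process with intensity $k\lambda_\theta$. If $I_{\mathbf X^*}$ is the information of the normalized density $\lambda_\theta/V_\theta(\mathbf e)$ used in [1], then
$$I=V_{\theta_0}(\mathbf e)\,I_{\mathbf X^*}+\frac{\nabla V_{\theta_0}(\mathbf e)\,\nabla V_{\theta_0}(\mathbf e)'}{V_{\theta_0}(\mathbf e)}. \tag{2.1}$$

### 2.2 Neighbourhoods and cells

The sites $\mathcal I$ are the vertices of a connected graph with distance $d$. We write $A(j,r)$ for the closed ball with centre $j$ and radius $r$. Each coordinate $\theta_l$ is attached to a site $j_l$. For $A\subset\mathcal I$, let $L(A)$ be the set of $l$ such that the $A$-margin of $\Lambda_\theta$ depends on $\theta_l$, and let $\theta_A=(\theta_l)_{l\in L(A)}$.

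The nested grids $G_M=\{1+i2^{-M}:0\le i\le M2^M\}$ cut $[1,\infty)$ into the point $\{1\}$, bounded intervals that are open on the left and closed on the right, and a half-line. An *$(A,M)$-cell* is a set $\{\mathbf x:x_j\in C_j\text{ for }j\in A\}$, where the $C_j$ are such pieces and are not all $\{1\}$. An *$(A,M)$-step function* is a linear combination of indicators of these cells.

Let $a_l^A$ be the orthogonal projection of $a_l$ on the functions of $\mathbf x_A$ that vanish at $\mathbf e_A$. Let $a_l^{A,M}$ be its projection on the $(A,M)$-step functions. These are the scores of the marginal model and of the binned marginal model.

## 3 Likelihood inference

### 3.1 Assumptions

The model, the graph, $m$, $p$, $\theta_0$ and the law of $\mathbf Y_1$ may all change with $n$. The constants $C_0$ and $r_0\ge1$, and the functions $b$, $\omega$ and $\varepsilon_r$ below, may not.

Balls of radius $r$ have at most $b(r)$ elements, and at most $C_0$ parameters are attached to any site. The set $\Theta$ is a product of compact intervals. Each coordinate of $\theta_0$ lies at distance at least $1/C_0$ from the ends of its interval. We impose four conditions.

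- **C1 (smoothness).** The map $\theta\mapsto\sqrt{\lambda_\theta}$ is differentiable with values in $L^2(d\mathbf x)$. For all $j,l,\theta,\theta'$,
$$\Lambda_\theta(x_j>1)\le C_0,\qquad \|\partial_l\sqrt{\lambda_\theta}\|_{L^2(d\mathbf x)}\le C_0,\qquad \int a_l^4\,d\Lambda\le C_0,$$
$$\|\partial_l\sqrt{\lambda_\theta}-\partial_l\sqrt{\lambda_{\theta'}}\|_{L^2(d\mathbf x)}\le C_0|\theta-\theta'|_1 .$$

- **C2 (local identifiability).** Each $l$ belongs to $L(A(j_l,r_0))$. For every ball $A$ of radius at least $r_0$ and every $\theta\in\Theta$,
$$\sum_T\big(\Lambda_\theta(T)-\Lambda(T)\big)^2\ge|\theta_A-\theta_{0,A}|^2/C_0,$$
where $T$ runs over the $(A',r_0)$-cells of all sets $A'\subset A$ of diameter at most $r_0$.

- **C3 (decay).** For a function $\omega$ with $\sum_rb(r)\omega(r)<\infty$,
$$\Lambda(x_j>1,\,x_{j'}>1)\le\omega(d(j,j')),\qquad \|a_l\,\mathbb I_{\{x_j>1\}}\|\le\omega(d(j_l,j)).$$

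- **C4 (binning).** For every $l$ and every ball $A$ of radius $r$, we have $\|a_l^A-a_l^{A,M}\|\le\varepsilon_r(M)$. Here $\varepsilon_r(M)\to0$ as $M\to\infty$ for each fixed $r$.

These conditions concern the limiting model only. The data enter through the single quantity $\delta$ defined next.

### 3.2 Likelihood inference for random samples in a max-domain of attraction

Choose integers $\rho,M\ge r_0$, and put
$$Q=(|G_M|+1)^{b(\rho)},\qquad \eta=Q^{-2}.$$
A ball of radius $\rho$ has at most $Q$ cells. The distance of the data from the model is measured by
$$\delta=\max_{\mathbf z}\big|t\Pr(\mathbf X_1\not\le\mathbf z)-V_{\theta_0}(\mathbf z)\big| .$$
The maximum is over the points $\mathbf z\in(G_M\cup\{\infty\})^m$ whose finite coordinates lie in the union of two balls of radius $\rho$.

To estimate $\theta_l$, take $A=A(j_l,\rho)$. For each $(A,M)$-cell $c$, let
$$\pi_c(\theta_A)=\Lambda_\theta(c),\qquad \hat\pi_c=\frac1k\sum_{i=1}^n\mathbb I_{\{\mathbf X_i\in c\}},$$
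and define
$$\ell_A(\theta_A)=\sum_c\Big\{(\hat\pi_c+\eta)\log\big(\pi_c(\theta_A)+\eta\big)-\pi_c(\theta_A)\Big\}. \tag{3.1}$$
This is the Poisson log-likelihood of the binned exceedances, after the same small mass has been added to the data and to the model in each cell. The addition bounds the score without biasing it.

The estimator $\hat\theta_l$ is the $l$-th coordinate of a measurable global maximizer $\hat\theta_A$ of (3.1). We also set
$$J_A(\theta_A)=\sum_c\frac{\nabla\pi_c\,\nabla\pi_c'}{\pi_c+\eta}(\theta_A),\qquad \hat v_l=\big(J_A(\hat\theta_A)^{-1}\big)_{ll}.$$

In the statements below, $c_1$ is a sufficiently large constant that depends only on the constants in Section 3.1. The first proposition is our main result.

**Proposition 1.** *Assume C1–C4. Let $\rho\to\infty$ and $M\to\infty$ in such a way that*
$$Q^{c_1}\big(\sqrt k\,\delta+k^{-1/2}+t^{-1}\big)\to0. \tag{3.2}$$
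*Then, for arbitrary sequences $m$ and $p$,*
$$\max_{l,l'}\Big|\,k\,\mathbb E\big[(\hat\theta_l-\theta_{0,l})(\hat\theta_{l'}-\theta_{0,l'})\big]-(I^{-1})_{ll'}\Big|\to0 .$$
*Moreover, for any sequence of sets $S\subset\{1,\dots,p\}$ of fixed cardinality $q$,*
$$\sqrt k\,\big((I^{-1})_{SS}\big)^{-1/2}(\hat\theta_S-\theta_{0,S})\xrightarrow{d}\mathcal N(0,\mathrm{Id}_q).$$
*The eigenvalues of $I$ are bounded away from $0$ and $\infty$.*

The matrix $I$ is the $p\times p$ information of the whole $m$-dimensional model. A restriction on $p$ is needed only to treat all coordinates at once.

**Proposition 2.** *Assume in addition that*
$$Q^{c_1}\Big(\sqrt{k\log(2p)}\;\delta+\frac{\log^7(pn)}{k}\Big)\to0. \tag{3.3}$$
*Then there are covariance matrices $\Sigma$ with $\max_{l,l'}|\Sigma_{ll'}-(I^{-1})_{ll'}|\to0$ such that*
$$\sup_{R}\Big|\Pr\big(\sqrt k(\hat\theta-\theta_0)\in R\big)-\Pr\big(\mathcal N(0,\Sigma)\in R\big)\Big|\to0,$$
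*where $R$ runs over the rectangles of $\mathbb R^p$. Also $\max_l|\hat v_l-(I^{-1})_{ll}|\to0$ in probability. For $\tau\in(0,1)$, the intervals*
$$\hat\theta_l\pm\Phi^{-1}\Big(1-\frac{\tau}{2p}\Big)\sqrt{\hat v_l/k},\qquad l=1,\dots,p,$$
*cover all coordinates simultaneously with probability at least $1-\tau-o(1)$.*

### 3.3 A lower bound

The variance $(I^{-1})_{ll}$ cannot be lowered, even if the sample is known to be exactly max-stable and all $m$ censored components are used. Let $\mathbb E_\theta$ refer to a sample with $\Pr(\mathbf X_i\le\mathbf z)=\exp(-V_\theta(\mathbf z)/t)$ for $\mathbf z\ge\mathbf e$.

**Proposition 3.** *Assume C1–C3. For each $\varepsilon>0$ there are $U$ and $k_0$, independent of $m$, $p$ and $n$, with the following property. For $k\ge k_0$, every $l$ and every estimator $\tilde\theta_l$ based on $\mathbf X_1,\dots,\mathbf X_n$,*
$$\sup_{|\theta-\theta_0|_1\le U/\sqrt k}\;k\,\mathbb E_\theta(\tilde\theta_l-\theta_l)^2\ \ge\ (I^{-1})_{ll}-\varepsilon .$$

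Proposition 1 allows $\theta_0$ to vary with $n$. Its conclusion is therefore uniform over the parameters that satisfy the assumptions, as a comparison with this bound requires.

### 3.4 Discussion

**The second-order condition.** Suppose that $\delta=O(t^{-\alpha})$ for each fixed $(\rho,M)$, that $k\to\infty$, and that $k=o(n^{2\alpha/(1+2\alpha)})$. Then $\sqrt k\,t^{-\alpha}\to0$, so (3.2) holds as soon as $\rho$ and $M$ grow slowly enough. The admissible range of $k$ is thus that of [1], in every dimension.

The tuning can also be made explicit. If $\delta\le Q^Ct^{-\alpha}$ and $n^\epsilon\le k\le n^{2\alpha/(1+2\alpha)-\epsilon}$ for some $\epsilon>0$, then any $\rho,M\to\infty$ with $Q=n^{o(1)}$ satisfy (3.2). They also satisfy (3.3) when $\log p\le k^{\epsilon'}$ for a small enough $\epsilon'>0$.

For a max-stable sample, $\delta\le Cb(\rho)^2/t$. Replacing each $Y_j$ by $Y_j\vee N_j$, where $t\Pr(N_j>u_j)\le Ct^{-\alpha}$, adds at most $2Cb(\rho)t^{-\alpha}$ to $\delta$. The joint law of the noise $(N_j)$ is arbitrary. In particular, no mixing condition on $\mathbf Y$ is needed.

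**Fixed dimension.** For a fixed model satisfying C1, take the complete graph. Then C3 holds automatically, and C4 follows from martingale convergence. If the model is identifiable and $I$ is invertible, C2 follows by compactness, because the cells generate the Borel sets.

Proposition 1 then gives $\sqrt k(\hat\theta-\theta_0)\to\mathcal N(0,I^{-1})$. By (2.1), this covariance is at most the covariance $V_{\theta_0}(\mathbf e)^{-1}I_{\mathbf X^*}^{-1}$ of Proposition 5 of [1]. The two differ unless $\nabla V_{\theta_0}(\mathbf e)=0$. Our hypotheses are not formally nested with theirs: C1 replaces their third derivatives by integrability conditions, and $\delta$ refers to unconditional tail probabilities, as does the bias bound used in their proof.

**Why the estimator has to change.** The $m$-dimensional censored likelihood attributes all exceedances in one observation to a single extreme event. Suppose that $\mathbf Y$ consists of $m/2\ge2$ independent max-stable pairs. Then $\lambda_\theta$ vanishes wherever two different pairs have an exceedance. If $mk/\sqrt n\to\infty$, such an observation occurs with probability tending to one, and the likelihood is then zero for every $\theta$. Coincidences between distant sites do not affect (3.1).

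## 4 Application to Hüsler–Reiss models

Let the spectral vector be $U_j=\exp(W_j-\operatorname{Var}W_j/2)$, where $\mathbf W$ is a centred Gaussian vector. The model depends on $\mathbf W$ only through the semivariogram $\gamma_{jj'}=\operatorname{Var}(W_j-W_{j'})/2$, which we take to be twice continuously differentiable in the dependence parameters. The marginal parameters $s_j,\beta_j$ range over fixed compact subintervals of $(0,\infty)$. If unknown, they are attached to site $j$.

Suppose that the following hold for all $\theta$, with fixed positive constants $C,\kappa,\sigma$.

- **H1.** We have $b(r)\le C(1+r)^C$ and $\gamma_{jj'}\ge d(j,j')^\kappa/C$. Moreover $\gamma_{jj'}$ and its partial derivatives of orders 1 and 2 are bounded by $C(1+d(j,j'))^C$.
- **H2.** The matrix $\gamma_{jj'}-\sigma^2\mathbb I_{\{j\ne j'\}}$ is a semivariogram.
- **H3.** The entry $\gamma_{jj'}$ depends on $\theta_l$ only if $d(j_l,j)\le d(j,j')$.
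- **H4.** Each dependence parameter $\theta_l$ enters the semivariogram on $A(j_l,r_0)$. For every ball $A$ of radius at least $r_0$,
$$\sum_{j,j'\in A,\ d(j,j')\le r_0}\big(\gamma_{jj'}(\theta)-\gamma_{jj'}(\theta_0)\big)^2\ge C^{-1}\sum_l(\theta_l-\theta_{0,l})^2,$$
where the last sum is over the dependence parameters that enter the semivariogram on $A$.

**Proposition 4.** *Conditions H1–H4 imply C1–C4.*

**Trees.** On a tree of polynomial growth, give each edge $e$ a parameter $\theta_e\in[\theta_-,\theta_+]\subset(0,\infty)$, attached to one of its endpoints. Let $\gamma_{jj'}$ be the sum of the $\theta_e$ along the path from $j$ to $j'$. This is the Hüsler–Reiss tree model of [9].

Conditions H1, H3 and H4 are immediate, since balls are subtrees. For H2, let $\sum_jy_j=0$, and let $f_e$ be the sum of the $y_j$ on one side of $e$. Then
$$-\sum_{j,j'}y_jy_{j'}\gamma_{jj'}=2\sum_e\theta_ef_e^2,\qquad |y|^2\le2b(1)\sum_ef_e^2 .$$
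Hence $\sigma^2=\theta_-/b(1)$ works. With unknown margins, Propositions 1–3 apply to all $p=3m-1$ parameters.

**Lattices.** On a box with at least three sites in a lattice of fixed dimension, take $\gamma_{jj'}=|j-j'|^\kappa+\theta_j+\theta_{j'}$ for $j\ne j'$. Here $\kappa\in(0,2]$ is given and $\theta_j\in[\theta_-,\theta_+]$. This is a Brown–Resnick field [12] with a separate nugget at each site. Condition H2 holds with $\sigma^2=2\theta_-$. Condition H4 holds with $r_0=2$, because the three pairwise sums on a connected triple determine its three nuggets.

## 5 Conclusion and discussion

For models with local parameters and decaying tail dependence, the asymptotic normality theorem for censored exceedances holds with no bound on the dimension or on the number of parameters. The optimal variance of the full model is attained for every coordinate, including marginal tail indices and scales.

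Three cases are not covered: parameters shared by an unbounded number of sites, models in which distant sites stay strongly tail dependent, and fully nonparametric margins as in [2]. The number of cells also grows very quickly with $\rho$ and $M$. For fixed $\rho$ and $M$ the estimator is still asymptotically normal by (6.4). Their growth is needed only for exact efficiency.

## 6 Appendix

Throughout, $c$ and $C$ are positive constants that depend only on the constants in the assumptions. The letter $K$ denotes a quantity of the form $Q^C$, whose exponent may change from line to line. We write $\iota_l$ for the $l$-th unit vector, $J_A=J_A(\theta_{0,A})$, and
$$\Omega(r)=\sum_{s>r}b(s)\omega(s),$$
so that $\Omega(r)\to0$. Cell masses and their gradients are evaluated at $\theta_0$ unless an argument is shown.

### 6.1 Three lemmas

**Lemma 5.** *We have $c\,\mathrm{Id}\le I\le C\,\mathrm{Id}$, and $J_A\ge c\,\mathrm{Id}$ for every ball $A$ of radius $\rho$. For every $\varepsilon>0$ there is $R=R(\varepsilon)$ such that, for each $l$, some vector $h$ supported on $\{l':d(j_l,j_{l'})\le R\}$ satisfies $|h-I^{-1}\iota_l|\le\varepsilon$.*

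*Proof.* Every point of $\mathcal A$ has an exceedance, so C3 gives
$$|I_{ll'}|\le\sum_j\int|a_la_{l'}|\,\mathbb I_{\{x_j>1\}}\,d\Lambda\le\sum_j\omega(d(j_l,j))\,\omega(d(j,j_{l'})).$$
The absolute row sums of $I$ are therefore bounded. Their parts with $d(j_l,j_{l'})>2r$ are at most $C\Omega(r)$. Let $I^{(r)}$ be $I$ with these entries set to zero. Schur's test gives $\|I\|_{op}\le C$ and $\|I-I^{(r)}\|_{op}\le C\Omega(r)$.

For the lower bounds, take $g\in\mathbb R^{L(A)}$. For the cells $T$ of C2, put $\zeta_T=g'\nabla\Lambda_{\theta_0}(T)$ and $\varphi=\sum_T\zeta_T\mathbb I_T$. This is an $(A,M)$-step function, and we denote its values by $\varphi_c$. Differentiating C2 gives $|\zeta|^2\ge|g|^2/C_0$.

Each $T$ requires an exceedance in its set $A'$, and each site belongs to a bounded number of sets $A'$. By C3, the matrix $(\Lambda(T\cap T'))$ has bounded row sums, so $\|\varphi\|^2\le C|\zeta|^2$. There are at most $C|A|\le CQ$ cells $T$, so $\eta\sum_c\varphi_c^2\le C\eta Q^2|\zeta|^2=C|\zeta|^2$. By the Cauchy–Schwarz inequality,
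$$|\zeta|^4=\Big(\sum_c\varphi_c\,g'\nabla\pi_c\Big)^2\le g'J_Ag\sum_c\varphi_c^2(\pi_c+\eta)\le C\,g'J_Ag\,|\zeta|^2 .$$
Thus $J_A\ge c\,\mathrm{Id}$. The set $\mathcal I$ is itself a ball. For it, $|\zeta|^4=(\int\varphi\,g'\mathbf a\,d\Lambda)^2\le g'Ig\,\|\varphi\|^2$, which gives $I\ge c\,\mathrm{Id}$.

Finally, choose a polynomial $P$ within $\varepsilon/2$ of $y\mapsto1/y$ on $[c,C]$. Then choose $r$ so large that $\|P(I)-P(I^{(r)})\|_{op}\le\varepsilon/2$. The vector $h=P(I^{(r)})\iota_l$ works with $R=2r\deg P$. ∎

For $A=A(j_l,\rho)$, define
$$w_c(\theta_A)=\frac{\nabla\pi_c(\theta_A)}{\pi_c(\theta_A)+\eta},\qquad \phi_l=\sum_c\big(\iota_l'J_A^{-1}w_c\big)\mathbb I_c,\qquad v_l=(J_A^{-1})_{ll}.$$
Let $\psi_l=\iota_l'I^{-1}\mathbf a$ be the efficient influence function of the full model. It satisfies
$$\int\psi_l\,\mathbf a\,d\Lambda=\iota_l,\qquad \int\psi_l\psi_{l'}\,d\Lambda=(I^{-1})_{ll'}.$$

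**Lemma 6.** *We have*
$$\|\phi_l-\psi_l\|^2=\|\phi_l\|^2-(I^{-1})_{ll}\le v_l-(I^{-1})_{ll}. \tag{6.1}$$
*As $\rho,M\to\infty$, the right-hand side tends to zero, uniformly in $l$ and in the model.*

*Proof.* For $l'\in L(A)$, we have $\int\phi_la_{l'}\,d\Lambda=(\iota_l'J_A^{-1}J_A)_{l'}$. For the other $l'$, this integral vanishes because $\partial_{l'}\pi_c=0$. Hence $\int\phi_l\,\mathbf a\,d\Lambda=\iota_l$, and $\phi_l-\psi_l$ is orthogonal to every score. This gives the equality in (6.1). The inequality follows from $\pi_c\le\pi_c+\eta$.

*Step 1: each score is close to a bounded local step function.* Let $f$ be $a_l$ truncated at $\pm N$ and multiplied by the indicator that all exceedances lie in $A(j_l,r)$. Set $f(\mathbf e)=0$. By C1 and C3,
$$\|a_l-f\|\le C/N+\Omega(r).$$

For $r'>r$, put $A'=A(j_l,r')$ and $\tilde f(\mathbf x)=f(\mathbf x_{A'},\mathbf e_{\mathcal I\setminus A'})$. The functions $f$ and $\tilde f$ differ only where there is one exceedance in $A(j_l,r)$ and another outside $A'$. Hence
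$$\|f-\tilde f\|^2\le N^2b(r)\,\Omega(r'-r).$$
Since $\tilde f$ is a function of $\mathbf x_{A'}$ that vanishes at $\mathbf e_{A'}$, we have $\|a_l-a_l^{A'}\|\le\|a_l-\tilde f\|$. This is uniformly small if we choose $N$ and $r$ large, and then $r'$ large.

By C4, we may replace $a_l^{A'}$ by $a_l^{A',M'}$ with $M'$ large. By Jensen's inequality, this step function has fourth moment at most $C_0$. It can therefore be truncated at a large fixed level with a uniformly small error.

*Step 2: the same holds for $\psi_l$.* Fix $\varepsilon\in(0,1)$ and take $h$ from Lemma 5, so that $\|\psi_l-h'\mathbf a\|\le C\varepsilon$. The vector $h$ is bounded and has at most $C_0b(R)$ non-zero entries. Apply Step 1 to each of the corresponding scores. We obtain $R'$, $M'$ and $N'$, depending only on $\varepsilon$, and an $(A(j_l,R'),M')$-step function $\varphi$ with
$$|\varphi|\le N',\qquad \|\psi_l-\varphi\|\le C\varepsilon .$$

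*Step 3: comparison of variances.* Let $\rho\ge R'$ and $M\ge M'$, so that $\varphi$ is an $(A,M)$-step function. Put $g=J_A^{-1}\iota_l$, extended by zeros to $\mathbb R^p$. Lemma 5 gives $|g|\le C$. Expanding a square in each cell yields
$$g'J_Ag\ge2\sum_c\varphi_c\,g'\nabla\pi_c-\sum_c\varphi_c^2(\pi_c+\eta).$$
Therefore
$$v_l=2g_l-g'J_Ag\le2g'\!\int(\psi_l-\varphi)\,\mathbf a\,d\Lambda+\|\varphi\|^2+\eta QN'^2 .$$
The first term is at most $2|g|\,\|I\|_{op}^{1/2}\|\psi_l-\varphi\|\le C\varepsilon$. The second is at most $(I^{-1})_{ll}+C\varepsilon$. The third equals $N'^2/Q$ and tends to zero. ∎

**Lemma 7.** *Let $\epsilon_A=\max_c|\hat\pi_c-\pi_c|$. For every sample,*
$$|\hat\theta_A-\theta_{0,A}|\le K\epsilon_A,\qquad \Big|\hat\theta_A-\theta_{0,A}-J_A^{-1}\sum_cw_c(\hat\pi_c-\pi_c)\Big|\le K\epsilon_A^2 . \tag{6.2}$$

*Proof.* The gradients of the cells $T$ in C2 span $\mathbb R^{L(A)}$, so $|L(A)|\le CQ$. We have $\partial_l\pi_c(\theta_A)=2\int_c\sqrt{\lambda_\theta}\,\partial_l\sqrt{\lambda_\theta}\,d\mathbf x$. It follows from C1 that $\pi_c$, $\nabla\pi_c$, $w_c$ and $J_A$ are bounded by $K$ and are $K$-Lipschitz in $\theta_A$.

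Write $P_c=\pi_c(\hat\theta_A)+\eta$ and $P_c^0=\pi_c+\eta$. The inequality $\log y\le2(\sqrt y-1)$ gives
$$0\le\ell_A(\hat\theta_A)-\ell_A(\theta_{0,A})\le-\sum_c\Big(\sqrt{P_c}-\sqrt{P_c^0}\Big)^2+2\sum_c\frac{\hat\pi_c-\pi_c}{\sqrt{P^0_c}}\Big(\sqrt{P_c}-\sqrt{P_c^0}\Big).$$
By the Cauchy–Schwarz inequality, $\sum_c(\sqrt{P_c}-\sqrt{P_c^0})^2\le4Q\epsilon_A^2/\eta$. Hence $|\pi_c(\hat\theta_A)-\pi_c|\le K\epsilon_A$ for every $c$. Each cell $T$ in C2 is a union of cells $c$, and the first bound in (6.2) follows.

If $\epsilon_A\ge1/K$, the second bound follows from the first after enlarging $K$. Otherwise $\hat\theta_A$ is an interior point, and
$$0=\sum_cw_c(\hat\theta_A)\big(\hat\pi_c-\pi_c(\hat\theta_A)\big)=\sum_cw_c(\hat\pi_c-\pi_c)-J_A(\hat\theta_A-\theta_{0,A})+O(K\epsilon_A^2).$$
Multiply by $J_A^{-1}$, which is bounded by Lemma 5. ∎

### 6.2 Proof of Proposition 1

By inclusion–exclusion, the probability of a cell on a union of two balls is a signed sum of at most $Q^2$ of the probabilities that define $\delta$. Therefore every such cell satisfies
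$$|t\Pr(\mathbf X_1\in c)-\Lambda(c)|\le K\delta. \tag{6.3}$$

Define
$$\xi_{il}=\sqrt t\,\big(\phi_l(\mathbf X_i)-\mathbb E\phi_l(\mathbf X_i)\big),\qquad S_l=n^{-1/2}\sum_{i=1}^n\xi_{il},\qquad \Sigma=\operatorname{Cov}(\xi_1),$$
with $\phi_l(\mathbf e)=0$. Since $|\phi_l|\le K$, Lemma 7 and (6.3) give
$$\big|\sqrt k(\hat\theta_l-\theta_{0,l})-S_l\big|\le K\sqrt k\,(\delta+\epsilon_A^2). \tag{6.4}$$

Each $k\hat\pi_c$ is binomial with mean at most $Kk$, so $\mathbb E\epsilon_A^4\le K(\delta^4+k^{-2})$. The $L^2$ norm of the right-hand side of (6.4) is thus at most $K(\sqrt k\delta+k^{-1/2})$. By (3.2), it tends to zero uniformly in $l$.

Next, (6.3) gives
$$\Sigma_{ll'}=\int\phi_l\phi_{l'}\,d\Lambda+O\big(K(\delta+t^{-1})\big).$$
By Lemma 6, $\max_{l,l'}|\Sigma_{ll'}-(I^{-1})_{ll'}|\to0$. Together with the $L^2$ bound above, this proves the first assertion.

Finally, $|\xi_{il}|\le K\sqrt t$ and $\mathbb E\xi_{il}^2\le C$, so
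$$n^{-1/2}\,\mathbb E|\xi_{il}|^3\le K/\sqrt k\to0 .$$
The eigenvalues of $(I^{-1})_{SS}$ lie in $[c,C]$ by Lemma 5. Lyapunov's theorem and the Cramér–Wold device give the normal limit. ∎

### 6.3 Proof of Proposition 2

We use two results from [3]. Let $\xi_1,\dots,\xi_n$ be independent, identically distributed, centred vectors in $\mathbb R^p$. Suppose that for every $l$ and some $B\ge1$,
$$\mathbb E\xi_{1l}^2\ge c,\qquad \mathbb E|\xi_{1l}|^{3}\le B,\qquad \mathbb E\xi_{1l}^{4}\le B^2,\qquad \mathbb E\exp(|\xi_{1l}|/B)\le2 .$$
Proposition 2.1 of [3] states that $n^{-1/2}\sum_i\xi_i$ and the centred Gaussian vector with the same covariance give every rectangle the same probability, up to $C(B^2\log^7(pn)/n)^{1/6}$. Nazarov's inequality (Lemma A.1 of [3]) states that moving the faces of a rectangle by at most $y$ changes its Gaussian probability by at most $Cy\sqrt{\log(2p)}$.

In our case $\Sigma_{ll}\ge c$ for large $n$, and we may take $B=K\sqrt t$. The Gaussian approximation error for $(S_l)_{l\le p}$ is then at most $(K\log^7(pn)/k)^{1/6}$, which tends to zero.

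Bernstein's inequality and a union bound over at most $pQ$ cells show that, with probability at least $1-1/n$,
$$\max_A\epsilon_A\le K\big(\delta+\sqrt{\log(pn)/k}\,\big). \tag{6.5}$$
On this event, (6.4) is at most $K(\sqrt k\delta+\log(pn)/\sqrt k)$ for all $l$. By (3.3), this is $o(1/\sqrt{\log(2p)})$. Nazarov's inequality gives the first assertion.

On the same event, Lemma 5, Lemma 7 and the Lipschitz bound for $J_A$ give
$$\max_l|\hat v_l-v_l|\le K\max_A\epsilon_A=o(1/\log(2p)).$$
By Lemma 6, $\hat v_l$ is therefore uniformly consistent for $(I^{-1})_{ll}$. Also $\Sigma_{ll}\le t\,\mathbb E\phi_l(\mathbf X_1)^2\le v_l+K\delta$, so that $\Sigma_{ll}\le\hat v_l\,(1+o(1/\log(2p)))$.

Put $z=\Phi^{-1}(1-\tau/(2p))$, which is $O(\sqrt{\log(2p)})$. On the event (6.5), the half-lengths of the intervals, multiplied by $\sqrt k$, are at least $z\sqrt{\Sigma_{ll}}-o(1/\sqrt{\log(2p)})$, with a deterministic remainder. The coverage statement follows from the first assertion, Nazarov's inequality and the Gaussian union bound. ∎

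### 6.4 Proof of Proposition 3

Take a Poisson process on $\mathcal A$ with intensity $k\lambda_\theta$, and give its points independent uniform labels in $\{1,\dots,n\}$. Let $\mathbf X_i$ be the componentwise maximum of $\mathbf e$ and the points with label $i$. The $\mathbf X_i$ are independent and have the required law. It therefore suffices to prove the bound when the labelled process is observed.

Take $h$ from Lemma 5 with a small accuracy $\varepsilon'$. Then $|h|_1\le C(\varepsilon')$, and both $h_l$ and $h'Ih$ are within $C\varepsilon'$ of $(I^{-1})_{ll}$. Consider the path
$$\theta(u)=\theta_0+uh/\sqrt k,\qquad |u|\le U_1,$$
which lies in $\Theta$ for large $k$. By C1, the Poisson family is differentiable in quadratic mean along this path. Its Fisher information in $u$ is
$$i(u)=4\big\|h'\nabla\sqrt{\lambda_{\theta(u)}}\big\|^2_{L^2(d\mathbf x)}\le\Big(\sqrt{h'Ih}+2C_0|h|_1^2U_1/\sqrt k\Big)^2 .$$

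The van Trees inequality [11], with the squared cosine prior on $[-U_1,U_1]$, states that every estimator of $u$ has maximal quadratic risk at least $(\sup_ui(u)+\pi^2/U_1^2)^{-1}$. Hence
$$\sup_{|u|\le U_1}k\,\mathbb E_{\theta(u)}\big(\tilde\theta_l-\theta_l(u)\big)^2\ge\frac{h_l^2}{\sup_ui(u)+\pi^2/U_1^2}.$$
Recall that $(I^{-1})_{ll}\in[c,C]$. Choose $\varepsilon'$ small, then $U_1$ large, then $k_0$ large, and set $U=C(\varepsilon')U_1$. ∎

### 6.5 Proof of Proposition 4

In this proof, constants also depend on those in H1–H4.

*Step 1: a representation of the derivatives.* By H2, we may take $\mathbf W=\mathbf W^\circ+\sigma\mathbf N$, where $\mathbf N$ is standard normal and independent of $\mathbf W^\circ$. Let $\Gamma$ be the covariance matrix of $\mathbf W$.

In logarithmic coordinates, the exponent measure of $V_*$ is the image of $e^{-r}dr\otimes\mathrm{Law}(\mathbf W)$ under the map $\mathbf y=r\mathbf e+\mathbf W-\operatorname{diag}(\Gamma)/2$. Its density $f$ satisfies $f(\mathbf y+r\mathbf e)=e^{-r}f(\mathbf y)$, so $\sum_j\partial_{y_j}f=-f$. For a dependence parameter, the Gaussian differentiation identity of [15] gives
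$$\partial_lf=\tfrac12\sum_{j,j'}\partial_l\Gamma_{jj'}\,\partial_{y_j}\partial_{y_{j'}}f+\tfrac12\sum_j\partial_l\Gamma_{jj}\,\partial_{y_j}f .$$
Substitute $\Gamma_{jj'}=(\Gamma_{jj}+\Gamma_{j'j'})/2-\gamma_{jj'}$. The terms in $\partial_l\Gamma_{jj}$ cancel, leaving
$$\partial_lf=\mathcal D_lf,\qquad \mathcal D_l=-\tfrac12\sum_{j\ne j'}\partial_l\gamma_{jj'}\,\partial_{y_j}\partial_{y_{j'}} . \tag{6.6}$$
Consequently $\partial_l\partial_{l'}f=(\partial_{l'}\mathcal D_l+\mathcal D_l\mathcal D_{l'})f$.

Let $\nu$ be the image measure of $\mathbf w=\mathbf y-\sigma\mathbf N$. Its one-dimensional margins have density $e^{-\sigma^2/2-w}$. Bounding a minimum by a geometric mean gives, for $j\ne j'$,
$$\nu(w_j>v,\ w_{j'}>v')\le e^{-\gamma_{jj'}/4}\,e^{-(v+v')/2}. \tag{6.7}$$

Given $\mathbf w$, the censored coordinates $x_j=(s_je^{w_j+\sigma N_j})^{1/\beta_j}\vee1$ are independent. Let $q_j(x_j\mid w_j)$ be their densities, including the atom at 1. Then
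$$\lambda_\theta(\mathbf x)=\int\prod_jq_j(x_j\mid w_j)\,\nu(d\mathbf w).$$
Marginal parameters act on the factors $q_j$ directly. Dependence parameters act through the operators in (6.6), applied to the product in the variable $\mathbf w$. Differentiation under the integral is justified by the Gaussian factor of an uncensored coordinate. In derivatives of total order at most two in $\theta$, each $q_j$ is differentiated at most twice.

Let $\chi_j$ be the sum of $\mathbb I_{\{x_j>1\}}$, of the terms $|Dq_j/q_j|$ for the first derivatives $D$ in $(w_j,s_j,\beta_j)$, and of the terms $|Dq_j/q_j|^{1/2}$ for the second derivatives. For a marginal parameter at site $j$, put $H_l=\chi_j$. For a dependence parameter, put
$$H_l=\sum_{j\ne j':\ d(j_l,j)\le d(j,j')}(1+d(j,j'))^C\chi_j\chi_{j'} .$$
By H1 and H3,
$$\Big|\frac{\partial_l\lambda_\theta}{\lambda_\theta}\Big|\le C\,\mathbb E[H_l\mid\mathbf x],\qquad \Big|\frac{\partial_l\partial_{l'}\lambda_\theta}{\lambda_\theta}\Big|\le C\,\mathbb E[H_l+H_lH_{l'}\mid\mathbf x]. \tag{6.8}$$
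The conditional expectations refer to $\bar\nu=\nu\otimes\mathrm{Law}(\mathbf N)$, which is finite on $\{\mathbf x\ne\mathbf e\}$.

*Step 2: moment bounds.* Before censoring, each ratio $Dq_j/q_j$ is a polynomial in $(N_j,w_j)$ with bounded coefficients and conditional mean zero. On the atom, it is replaced by its conditional mean given censoring.

Let $\bar q=\Phi((w_j+\log s_j)/\sigma)$ be the conditional probability of an exceedance. If $\bar q\le1/2$, the zero mean and the Cauchy–Schwarz inequality bound the ratio on the atom by $C(1+|w_j|)^C\bar q^{1/2}$. If $\bar q>1/2$, we use Jensen's inequality instead. On the exceedance event, we use the Cauchy–Schwarz inequality. Altogether, for $2\le r\le8$,
$$\mathbb E[\chi_j^r\mid\mathbf w]\le C(1+|w_j|)^C\,\bar q^{1/2}\le CF(w_j)^2,\qquad F(w)=\min(e^{w},e^{w/4}).$$
It follows that $\int\chi_j^r\,d\bar\nu\le C$. For $j\ne j'$, conditional independence and (6.7) give
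$$\int(\chi_j\chi_{j'})^{r/2}\,d\bar\nu\le C\!\int F(w_j)F(w_{j'})\,d\nu\le Ce^{-\gamma_{jj'}/4}\Big(\int F'(v)e^{-v/2}\,dv\Big)^2\le Ce^{-\gamma_{jj'}/4}.$$

Now let $i_1,\dots,i_r$ be sites, not necessarily distinct, that form a set of diameter $\Delta$. Apply Hölder's inequality, keeping together two sites that realize the diameter. By H1,
$$\int\chi_{i_1}\cdots\chi_{i_r}\,d\bar\nu\le C\exp(-c\Delta^\kappa). \tag{6.9}$$

Expand $H_l^2$, $H_l^4$ and $H_l^2\chi_j$ into such products. In a product of diameter $\Delta$, every site lies within distance $2\Delta$ of $j_l$. The number of these products and their coefficients are thus bounded by polynomials in $\Delta$. For $H_l^2\chi_j$, we also have $\Delta\ge d(j_l,j)/2$. Summing (6.9) gives
$$\int(H_l^2+H_l^4)\,d\bar\nu\le C,\qquad \int H_l^2\chi_j\,d\bar\nu\le C\exp\big(-c\,d(j_l,j)^\kappa\big), \tag{6.10}$$
uniformly in $\theta$.

*Step 3: conditions C1 and C3.* By (6.8), (6.10) and Jensen's inequality, the scores have bounded fourth moments, and the first two derivatives of $\sqrt{\lambda_\theta}$ are bounded in $L^2(d\mathbf x)$. Integrating the derivatives along segments of $\Theta$ gives C1. Since $\chi_j\ge\mathbb I_{\{x_j>1\}}$, the bounds (6.9) and (6.10) give C3 with $\omega(r)=C\exp(-cr^\kappa)$.

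*Step 4: condition C2.* The quantities $\Lambda_\theta(x_j>1)=s_j$ and $\Lambda_\theta(x_j>2)=s_j2^{-\beta_j}$ determine $(s_j,\beta_j)$ in a Lipschitz way. For $0<d(j,j')\le r_0$, the entry $\gamma_{jj'}$ stays in a compact subset of $(0,\infty)$. There the bivariate Hüsler–Reiss function $V_*$ has a strictly positive derivative in $\gamma_{jj'}$. Hence $\gamma_{jj'}$ is a Lipschitz function of $s_j$, $s_{j'}$ and $\Lambda_\theta(x_j>1,x_{j'}>1)$. Each of these masses is a sum of a bounded number of the masses in C2, so H4 gives C2.

*Step 5: condition C4.* On a ball of fixed radius $r$, the marginal model is a Hüsler–Reiss model of dimension at most $b(r)$. By H1 and H2, its semivariogram, its marginal parameters and their $\theta_l$-derivatives range over a fixed compact set.

Steps 1 and 2, applied in this bounded dimension, bound the fourth moment of the score on that set. By uniform integrability, $\|a_l^A\|^2$ is continuous there. So is $\|a_l^{A,M}\|^2$, because every cell has positive mass. By martingale convergence,
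$$\|a_l^A-a_l^{A,M}\|^2=\|a_l^A\|^2-\|a_l^{A,M}\|^2$$
decreases to zero as $M\to\infty$. Dini's theorem makes the convergence uniform, which is C4. ∎
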